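# The size of the smallest oriented matroid above a typical convex code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunin, Lienkaemper and Rosen showed that a neural code is realized by open convex polytopes exactly when it lies below a representable oriented matroid. They asked how large the matroids above a code must be, with and without representability. We answer this for almost all convex codes on $n$ neurons. The smallest oriented matroid above such a code has $2^{(1+o(1))n/\log_2 n}$ elements, while the smallest representable one has $\Theta(2^{n/3})$. The lower bound for arbitrary oriented matroids comes from an inequality of Sauer–Shelah type.

We also determine the worst case among codes containing the all-ones word. There both sizes are $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$.

## 1. Introduction

A neural code $\mathscr C\subseteq 2^{[n]}$ lists the groups of neurons that fire together. If neuron $i$ responds to a region $U_i$ of a stimulus space $X$, the codewords are the sets $\{i\mid x\in U_i\}$ for $x\in X$. The code is *convex* if $X$ and the $U_i$ can be taken open and convex, a model suggested by place cells [CIVY].

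Jeffs [J1] ordered codes by a minor relation that preserves convexity. Kunin, Lienkaemper and Rosen brought oriented matroids into this order through the code $\mathsf L^+\mathcal M$ of positive parts of covectors. They proved that $\mathscr C$ is realized by open polytopes if and only if $\mathscr C\le \mathsf L^+\mathcal M$ for a representable $\mathcal M$ [KLR, Theorem 1]. They proposed testing convexity by searching the matroids above a code, and Jeffs and Trang [JT] have since described the upward steps in the order.

The cost of such a search depends on the size of $\mathcal M$. Let $m(\mathscr C)$ be the least number of elements of an oriented matroid above $\mathscr C$. Let $h(\mathscr C)$ be the least number for a representable one, and $h_r(\mathscr C)$ the least number for a representable one of rank at most $r$. Section 6.2 of [KLR] asks about the growth of the largest finite values $M(n)$ and $H(n)$ of $m$ and $h$, and whether they agree.

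Earlier bounds concern special codes or the plane. Jeffs [J2] constructed codes of embedding dimension $\binom{n-1}{\lfloor (n-1)/2\rfloor}$, which makes $H(n)$ exponential. Bukh and Jeffs [BJ] realized every planar open convex code by polygons with at most $4\cdot 6^n(n+1)!$ vertices, and showed that closed polygons need at least $|\mathscr C|/8n$. Curto et al. [C+] realized every code containing $[n]$ in the plane, using about one line per codeword.

We determine $m$ and $h$ for *almost all* convex codes, meaning a proportion tending to $1$ as $n\to\infty$. Logarithms are to base $2$.

**Theorem 1.** *Almost every convex code $\mathscr C\subseteq2^{[n]}$ satisfies*
$$\log m(\mathscr C)=\frac{n}{\log n}+O\!\left(\frac{n\log\log n}{\log^2 n}\right).$$

Counting matroids cannot give this lower bound. By Lemma 4.3, there are more oriented matroids on $2n+O(\log n)$ elements than codes on $n$ neurons. We show instead that a small matroid forces a product structure on a large code below it.

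A *$k$-cube* in $\mathscr C$ consists of sets $\alpha,\beta_1^\pm,\dots,\beta_k^\pm\subseteq[n]$ such that the $2^k$ sets
$$\alpha\cap\beta_1^{\varepsilon_1}\cap\dots\cap\beta_k^{\varepsilon_k},\qquad \varepsilon\in\{+,-\}^k,$$
are distinct codewords. The next theorem needs no assumption on rank, uniformity or representability.

**Theorem 2.** *Suppose $[n]\in\mathscr C$ and $\mathscr C$ lies below an oriented matroid with $N\ge1$ elements. If $\mathscr C$ has no $(k+1)$-cube, then $|\mathscr C|\le(2nN)^k$.*

This resembles the Sauer–Shelah lemma [Sa, Sh], but the cube lies in the code itself rather than in a projection.

Representable matroids have to be much larger, and lowering their rank increases their size further.

**Theorem 3.** *There is an absolute constant $K$ such that almost every convex code $\mathscr C\subseteq 2^{[n]}$ satisfies*
$$\tfrac12\,2^{n/3}\le h(\mathscr C)\le K\,2^{n/3}$$
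*and, for all integers $3\le r\le2^{n/3}$,*
$$\frac{2^n}{4nr^2}\le h_r(\mathscr C)\le K\,\frac{2^n}{r^2}.$$

So a typical convex code lies below oriented matroids of subexponential size, but none of these is representable. Almost all convex codes contain the word $[n]$, and at the extreme of that class the gap disappears.

**Theorem 4.** *Over the codes $\mathscr C\subseteq2^{[n]}$ containing $[n]$, the maximum of $m(\mathscr C)$ and the maximum of $h(\mathscr C)$ are both $(1+o(1))\binom n{\lfloor n/2\rfloor}$.*

We do not determine $M(n)$ and $H(n)$ themselves, which also range over the vanishing proportion of convex codes that omit $[n]$ and, for $M(n)$, over non-convex codes.

Section 2 collects background. Section 3 proves Theorem 2, and Section 4 proves Theorem 1. Section 5 treats representable matroids and proves Theorems 3 and 4. Section 6 lists open questions.

## 2. Background

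### 2.1. Oriented matroids

Our reference is [B+]. Let $\mathcal M$ have ground set $E$. For a covector $X$, write $X^+$ for its positive part and $X^0$ for its zero set. Write $X\le Y$ if $Y$ agrees with $X$ outside $X^0$. Covectors are closed under negation and composition, and each is a composition of cocircuits below it. The covectors of a deletion are the restrictions of covectors.

The zero sets of covectors are the *flats*. At most $|E|$ flats cover a given flat. We use two further standard facts.

**Galleries** ([B+, Proposition 4.2.3], applied to the simplification of $\mathcal M/F$). Let $X,Y$ be covectors with the same zero set $F$. There are covectors $X=T_0,\dots,T_s=Y$ with zero set $F$, and covectors $Z_t\le T_{t-1},T_t$ whose zero sets cover $F$. They can be chosen so that all $T_t$ and $Z_t$ agree with $X$ wherever $X$ and $Y$ agree.

**Extensions** (Las Vergnas; [B+, Proposition 7.1.4 and Theorem 7.1.8]). Let $\mathcal M_0$ come from an essential central arrangement, so that its cocircuits are the rays of the arrangement. Give each ray $Y$ a sign $s(Y)=-s(-Y)\ne0$. Suppose that in each two-dimensional intersection of hyperplanes, the positive rays are cyclically consecutive. Then $\mathcal M_0$ has an extension by one element $p$ in which the cocircuits nonzero at $p$ are exactly the $(Y,s(Y))$.

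### 2.2. Combinatorial codes

A *trunk* of a code is the set of codewords containing a given set, or the empty set. A *morphism* is a map under which trunks pull back to trunks. We write $\mathscr C\le\mathscr D$ if $\mathscr C$ is obtained from $\mathscr D$ by repeatedly taking trunks and images of morphisms.

A code has a *local obstruction* if some nonempty face of the simplicial complex it generates is not a codeword and has a non-contractible link. Convex codes have none [C+], and neither do codes below oriented matroids [KLR, Section 3].

Let $\mathcal A_n$ be the set of codes containing $[n]$. All of them are convex [C+], and Lemma 5.4 places all of them below representable matroids.

**Lemma 2.1.** *Almost all codes with no local obstruction belong to $\mathcal A_n$.*

*Proof.* Suppose $[n]\notin\mathscr C$. If $[n]\setminus\{i\}$ and $[n]\setminus\{j\}$ are codewords and $[n]\setminus\{i,j\}$ is not, then the link of the last set is two points. Apply this to $\lfloor n/2\rfloor$ disjoint pairs $\{i,j\}$. For $n\geq 3$, at most $(7/8)^{\lfloor n/2\rfloor}|\mathcal A_n|$ codes outside $\mathcal A_n$ have no local obstruction. ∎

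It therefore suffices to prove Theorems 1 and 3 for a *random code*: one that contains $[n]$, and contains each other set independently with probability $1/2$. The same theorems then hold for almost all polytope convex codes, and for almost all codes below oriented matroids.

### 2.3. Presentations of codes

A *presentation* of $\mathscr C$ is an oriented matroid $\mathcal M$ with sets $\sigma_0,\dots,\sigma_n\subseteq E$ such that
$$\mathscr C=\{c(X)\mid X\text{ a covector},\ \sigma_0\subseteq X^+\},\qquad\text{where } c(X)=\{i\in[n]\mid\sigma_i\subseteq X^+\}.$$

**Lemma 2.2.** *Suppose every neuron occurs in some codeword of $\mathscr C$. Then $\mathscr C\le\mathsf L^+\mathcal M$ if and only if $\mathscr C$ has a presentation on $\mathcal M$.*

*Proof.* A trunk of a trunk is a trunk, and a trunk of an image is the image of a trunk. So every minor is the image of one trunk under one morphism. Let $\sigma_0$ define that trunk, and let $\sigma_i$ define the preimage of the trunk of $\{i\}$. These trunks are nonempty by hypothesis. Conversely, any list of trunks defines a morphism [J1]. ∎

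We may always delete the elements outside $\sigma_0\cup\dots\cup\sigma_n$, and we then call the presentation *reduced*. In a reduced presentation of a code in $\mathcal A_n$, the word $[n]$ comes from the all-positive covector $P$. Since $X\circ(-P)$ has the same positive part as $X$, every codeword then comes from a covector with empty zero set.

We also describe presentations by $N$ open affine half-spaces in $\mathbb R^d$. Homogenizing, and adding $x_{d+1}>0$ to $\sigma_0$, gives a representable presentation with $N+1$ elements and rank at most $d+1$.

## 3. Cubes in codes below oriented matroids

Fix a presentation. We bound the number of codewords by passing repeatedly to a facet of a receptive field.

**Definition 3.1.** For a flat $F$ and a set $\rho\subseteq E$, the *region* $R=R(F,\rho)$ is the set of covectors $X$ with $X^0=F$ and $\rho\subseteq X^+$. A *wall* of $R$ is a pair $(F',i)$, with $F'$ covering $F$ and $i\in[n]$, such that:

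1. some covector with zero set $F$ is positive on $\sigma_i$;
2. $\sigma_i$ meets $F'$;
3. the region $R_{F',i}=R\big(F',\rho\cup(\sigma_i\setminus F')\big)$ is nonempty.

A region has at most $n|E|$ walls.

**Lemma 3.2.** *If $|c(R)|>1$, then $|c(R)|\le2\sum|c(R_{F',i})|$, where the sum is over the walls of $R$.*

*Proof.* Call $(T,Z)$ a *step* if $T\in R$, $Z\le T$, $Z^0$ covers $F$, and $\rho\subseteq Z^+$. Then $c(Z)\subseteq c(T)$. For any $i\in c(T)\setminus c(Z)$, the pair $(Z^0,i)$ is a wall and $Z\in R_{Z^0,i}$.

In a gallery between $X,Y\in R$, all pairs $(T_{t-1},Z_t)$ and $(T_t,Z_t)$ are steps, and
$$c(Z_t)\supseteq c(X)\cap c(Y).\tag{1}$$
Let $\gamma=c(X)$ with $X\in R$.

**Case 1: $\gamma$ is not maximal in $c(R)$.** Take a gallery from $X$ to some $Y\in R$ with $c(Y)\supsetneq\gamma$. Let $t$ be the first index with $c(T_t)\ne\gamma$. By (1), $\gamma\subseteq c(Z_t)\subseteq c(T_{t-1})=\gamma$. Hence $c(Z_t)=\gamma\subsetneq c(T_t)$, and $\gamma\in c(R_{F',i})$ for some wall.

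**Case 2: $\gamma$ is maximal in $c(R)$.** Call a step $(T,Z)$ an *exit* if $c(T)=\gamma\ne c(Z)$. We claim that for each $\delta\in c(R)\setminus\{\gamma\}$ there is an exit with $c(Z)\supseteq\gamma\cap\delta$.

Indeed, take a gallery from $X$ to a covector of $R$ with word $\delta$, and let $t$ be the first index with $c(T_t)\ne\gamma$. By maximality, $c(T_t)\not\supseteq\gamma$. So $(T_{t-1},Z_t)$ is an exit, and (1) gives the claim.

In particular, exits exist. Choose one with $|c(Z)|$ largest, and choose $i\in\gamma\setminus c(Z)$. By the claim, no other member of $c(R)$ contains $c(Z)\cup\{i\}$. Thus $\gamma$ is determined by the wall $(Z^0,i)$ and the word $c(Z)\in c(R_{Z^0,i})$.

Each case accounts for at most $\sum|c(R_{F',i})|$ words. ∎

**Lemma 3.3.** *Let $R_0=R(\varnothing,\sigma_0)$. Suppose that, for $1\le l\le k$, $R_l$ is the region of a wall $(F_l,i_l)$ of $R_{l-1}$. Then $\mathscr C$ has a $k$-cube.*

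*Proof.* Put $F_0=\varnothing$ and $D_l=F_l\setminus F_{l-1}$. Choose $X\in R_k$. For each $l$, choose a covector $Y_l$ that has zero set $F_{l-1}$ and is positive on $\sigma_{i_l}$. For $\varepsilon\in\{+,-\}^k$, set
$$T_\varepsilon=X\circ(\varepsilon_kY_k)\circ\dots\circ(\varepsilon_1Y_1).$$
This covector equals $X$ outside $F_k$. It equals $\varepsilon_lY_l$ on $D_l$, since $X,Y_k,\dots,Y_{l+1}$ vanish there and $Y_l$ does not.

As $\sigma_0\subseteq X^+$, the set $c(T_\varepsilon)$ is a codeword. It equals $\alpha\cap\bigcap_l\beta_l^{\varepsilon_l}$, where
$$\alpha=\{i\mid\sigma_i\setminus F_k\subseteq X^+\},\qquad\beta_l^\pm=\{i\mid\sigma_i\cap D_l\subseteq(\pm Y_l)^+\}.$$

By Definition 3.1, $\sigma_{i_l}$ misses $F_{l-1}$ and meets $D_l$, and $\sigma_{i_l}\setminus F_l\subseteq X^+$. Hence $i_l\in c(T_\varepsilon)$ exactly when $\varepsilon_l=+$. The $2^k$ codewords are therefore distinct. ∎

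*Proof of Theorem 2.* Take a reduced presentation, so that $\mathscr C=c(R_0)$. By Lemma 3.3, any chain of successive walls starting at $R_0$ has length at most $k$. Lemma 3.2 and induction on $j$ show that a region whose chains have length at most $j$ carries at most $(2nN)^j$ words. ∎

**Corollary 3.4.** *With probability tending to $1$, a random code satisfies the lower bound in Theorem 1.*

*Proof.* Let $k=\lceil\log n+\log\log n\rceil+2$, so that $2^k\ge4n\log n$. A $k$-cube is specified by $2k+1$ sets and requires at least $2^k-1$ codewords other than $[n]$. The probability that one exists is at most
$$2^{(2k+1)n-2^k+1}=o(1).$$
Also $|\mathscr C|\ge2^{n-2}$ with probability tending to $1$. Theorem 2 then gives $\log m(\mathscr C)\ge(n-2)/k-\log(2n)$. ∎

## 4. Small oriented matroids above random codes

Our constructions have two stages. We first write the codewords as intersections of a few generators. We then build a matroid that permits only suitable intersections.

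### 4.1. Generating a code

**Definition 4.1.** Let $\mathscr C\in\mathcal A_n$ and $\mathcal V_1,\dots,\mathcal V_q\subseteq2^{[n]}$. A *selection* is a family $(\gamma_j)_{j\in J}$ with $J\subseteq[q]$ and $\gamma_j\in\mathcal V_j$. Its *meet* is $\bigcap_{j\in J}\gamma_j$, which is $[n]$ if $J=\varnothing$. A selection is *admissible* if the meets of all its subfamilies, itself included, lie in $\mathscr C$. The *subcode generated in order $\ell$* consists of the meets of the admissible selections with $|J|\le\ell$.

Splitting $[n]$ into blocks is the usual way to generate all sets by a bounded number of unions [FLS]. We enlarge the blocks slightly, so that each codeword has many independent chances of an admissible selection.

**Lemma 4.2.** *Let $k\ge2$ and $t=2^k+\lceil\log n\rceil+1$. There are families $\mathcal V_1,\dots,\mathcal V_k$, each of size at most $2^{\lceil n/k\rceil}(n+1)^{kt}$, with the following property. For each $\gamma\subseteq[n]$, the probability that $\gamma$ lies in a random code but not in the subcode generated in order $k$ is at most $e^{-n}$.*

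*Proof.* Partition $[n]$ into blocks $B_j$, $j\in\mathbb Z/k$, of size at most $\lceil n/k\rceil$. Let $\mathcal V_j$ consist of the sets whose complement has at most $kt$ elements outside $B_j$. This gives the size bound.

Put $A=[n]\setminus\gamma$. If $|A|\le kt$, then $\gamma$ is itself a generator and there is nothing to prove. Otherwise choose a set $W\subseteq A$ of distinct elements $w_{j,l}$, for $j\in\mathbb Z/k$ and $l\in[t]$. For each $u\subseteq[t]$ containing $1$, define
$$A_j(u)=\big((A\setminus W)\cap B_j\big)\cup\{w_{j,l}\mid l\in u\}\cup\{w_{j+1,l}\mid l\notin u\}.$$
These $k$ sets partition $A$, and their complements form a selection with meet $\gamma$.

Write $A_J(u)=\bigcup_{j\in J}A_j(u)$. This set determines $J$, because it contains $w_{j,1}$ exactly when $j\in J$. If $J$ is nonempty and proper, it also determines $u$: for $j\in J$ with $j-1\notin J$, it contains $w_{j,l}$ exactly when $l\in u$. So for nonempty proper $J$, the sets $A_J(u)$ differ from each other, from $\varnothing$, and from $A$.

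Given $\gamma\in\mathscr C$, the $2^{t-1}$ selections are therefore admissible independently, each with probability at least $2^{-2^k}$. All of them fail with probability at most $\exp(-2^{t-1-2^k})\le e^{-n}$. ∎

### 4.2. Cutting a cube by a pseudohyperplane

The matroid in the next lemma is a spike. Spikes are a known source of non-representable orientable matroids; see [Mo] for a recent use.

**Lemma 4.3.** *Let $V$ be a nonempty finite set, and let $\Gamma\subseteq2^V$ be nonempty and closed under subsets. There is an oriented matroid on the $2|V|+2$ elements $g,p,a_v,b_v$ $(v\in V)$ with the following properties, where $\sigma_0=\{g,p\}\cup\{a_v\mid v\in V\}$.*

1. *Every covector $X$ positive on $\sigma_0$ has $\{v\mid X_{b_v}\ne+\}\in\Gamma$.*
2. *For each $S\in\Gamma$, some covector positive on $\sigma_0$ has $X_{b_v}=-$ for $v\in S$ and $X_{b_v}=+$ for $v\notin S$.*

*Proof.* Let $\mathcal M_0$ be given by the forms $a_v=y_v$, $b_v=t-y_v$ and $g=t$ on $\mathbb R^V\times\mathbb R$. Its rays are spanned by $\pm P_S=\pm(\mathbf 1_S,1)$ and $\pm D_v=\pm(\mathbf 1_{\{v\}},0)$. Put $s(D_v)=-$, and put $s(P_S)=+$ if $S\in\Gamma$ and $s(P_S)=-$ otherwise. Give opposite rays opposite signs.

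There are two kinds of two-dimensional intersection. The first has rays $D_u,D_v,-D_u,-D_v$, with signs $-,-,+,+$. The second has rays
$$-D_v,\quad P_S,\quad P_{S\cup\{v\}},\quad D_v,\quad -P_S,\quad -P_{S\cup\{v\}}\qquad(v\notin S)$$
in cyclic order. As $\Gamma$ is closed under subsets, the first three signs are $+++$, $++-$ or $+--$. In all cases the positive rays are consecutive, so $s$ defines an extension by an element $p$.

For (1), some cocircuit $(Y,+)$ lies below $X$. The ray $Y$ is nonnegative on $g$ and on all $a_v$, and $s(Y)=+$. So $Y=P_S$ for some $S\in\Gamma$, and $X_{b_v}=+$ for all $v\notin S$.

For (2), compose $(P_S,+)$ with a covector extending the sign vector of the point $(2\cdot\mathbf 1_V,1)$. ∎

*Proof of Theorem 1.* The lower bound is Corollary 3.4. For the upper bound, apply Lemma 4.2 with $k=\lfloor\log n-4\log\log n\rfloor$. With probability at least $1-(2/e)^n$, the generated subcode is all of $\mathscr C$.

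Let $V=\{(j,\gamma)\mid\gamma\in\mathcal V_j\}$, and let $\Gamma\subseteq 2^V$ consist of the admissible selections. In the matroid of Lemma 4.3, put $\sigma_i=\{b_{(j,\gamma)}\mid i\notin\gamma\}$. For $X$ positive on $\sigma_0$, the word $c(X)$ is the meet of the selection $\{v\mid X_{b_v}\ne+\}$. So this is a presentation of $\mathscr C$. Since $t=O(n/\log^4n)$,
$$\log m(\mathscr C)\le\log(2|V|+2)\le\frac nk+O(kt\log n)=\frac n{\log n}+O\!\left(\frac{n\log\log n}{\log^2n}\right).\qquad∎$$

## 5. Representable oriented matroids

### 5.1. Counting arrangements

The lower bounds use the method of Goodman and Pollack [GP] and Alon [A1]. It rests on a form of Warren's theorem [W, A2]: if $\mu\ge\nu$, then $\mu$ real polynomials of degree at most $D$ in $\nu$ variables have at most $(8eD\mu/\nu)^\nu$ sign patterns in $\{+,0,-\}^\mu$.

**Proposition 5.1.** *With probability tending to $1$, a random code satisfies both lower bounds in Theorem 3.*

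*Proof.* After padding with zeros, a representable presentation with at most $N$ elements and rank at most $r$ comes from an $r\times N$ matrix. The oriented matroid is determined by the signs of its $\binom{N+r}{r}$ square minors. Allowing for the sets $\sigma_i$, the number of codes presented is at most
$$2^{(n+1)N}(8e\mu/N)^{rN}\qquad\text{for any }\mu\ge\max\left\{\tbinom{N+r}r,\ rN\right\}.\tag{2}$$

For $h$, take $r=N=\lfloor2^{n/3}/2\rfloor$ and $\mu=4^N$. For large $n$, the logarithm of (2) is at most $2N^3+(n+1)N\le2^{n-1}$.

For $h_r$, take $N=\lfloor2^n/(4nr^2)\rfloor$ and $\mu=2^{nr}$. The logarithm of (2) is at most $N(nr^2+5r+n+1)\le2nr^2N\le2^{n-1}$.

Even after summing over $r$, this is a vanishing fraction of the $2^{2^n-1}$ codes in $\mathcal A_n$. ∎

### 5.2. Replacing the pseudohyperplane by a polyhedron

We need an auxiliary membership test for $\mathscr C$. It uses the indicator variables of Hrubeš and Talebanfard [HT], whose test has $O(2^{n/2})$ inequalities. It also uses the device of storing many bits in one real parameter [BMM], and the linear relaxation of the iterated tent map [Y, BHH]. We identify sets with Boolean vectors.

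**Lemma 5.2.** *For any $\mathscr C\subseteq\{0,1\}^n$ there is a system of $O(2^{n/3})$ linear inequalities, in $x\in\mathbb R^n$ and auxiliary variables, that is solvable for a given Boolean $x$ exactly when $x\in\mathscr C$.*

*Proof.* Put $Q=2^{\lceil n/3\rceil}$, $T(z)=\min(2z,2-2z)$, and $\psi(z)=\sum_{l=1}^Q4^{-l}T^l(z)$, where $T^l$ is the $l$-th iterate.

**Claim.** If $z_l\le T(z_{l-1})$ for $1\le l\le Q$ and $\sum_{l=1}^Q4^{-l}z_l\ge\psi(z_0)$, then $z_l=T^l(z_0)$ for all $l$.

Let $d_l=T(z_{l-1})-z_l\ge0$ and $\epsilon_l=z_l-T^l(z_0)$. Since $T$ is $2$-Lipschitz, $|\epsilon_l+d_l|\le2|\epsilon_{l-1}|$. By induction, $|\epsilon_l|\le\sum_{j\le l}2^{l-j}d_j$ and $\epsilon_l\le-d_l+\sum_{j<l}2^{l-j}d_j$. Hence
$$0\le\sum_l4^{-l}\epsilon_l\le-\sum_j4^{-j}2^{j-Q}d_j.$$
So every $d_j$ vanishes, which proves the claim.

Split $x=(x',x'',x''')$ into blocks of length at most $\lceil n/3\rceil$. Let $u,v,w$ range over the Boolean values of these blocks. Give the values $w$ distinct indices $l(w)\in[Q]$.

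Each point of $(0,1)$ has one preimage under $T$ in $(0,\frac12)$ and one in $(\frac12,1)$. Working backwards, choose $\theta_{uv}\in(0,1)$ so that $T^{l(w)}(\theta_{uv})$ is above $\frac12$ if $(u,v,w)\in\mathscr C$, and below $\frac12$ otherwise.

Let $\Delta_u$ be the affine function giving Hamming distance from $u$ on Boolean vectors, and define $\Delta_w$ likewise. The system is
$$\begin{aligned}
&y_v\ge0,\qquad \textstyle\sum_vy_v=1,\qquad\sum_vy_v\,v=x'',\\
&z_l\le2z_{l-1},\qquad z_l\le2-2z_{l-1}&&\text{for }1\le l\le Q,\\
&\textstyle\big|z_0-\sum_v\theta_{uv}y_v\big|\le\Delta_u(x')&&\text{for all }u,\\
&\textstyle\sum_{l=1}^Q4^{-l}z_l\ge\sum_v\psi(\theta_{uv})y_v-\Delta_u(x')&&\text{for all }u,\\
&z_{l(w)}\ge\tfrac12-\Delta_w(x''')&&\text{for all }w.
\end{aligned}$$
It has $O(Q)$ inequalities.

Let $x=(u,v,w)$ be Boolean. The first line forces $y$ to be the indicator of $v$. The next three lines and the claim force $z_l=T^l(\theta_{uv})$ for $0\le l\le Q$. The last line then requires $x\in\mathscr C$.

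Conversely, if $x\in\mathscr C$, these values solve the system. The constraints for other $u$ and $w$ hold because their $\Delta$ terms are at least $1$, while the quantities compared lie in $[0,1]$. ∎

The lemma controls only Boolean points, whereas every point of a stimulus space contributes a codeword. The next construction lets a neuron switch off only close to a vertex of a cube.

**Proposition 5.3.** *Fix $\ell\geq1$. If $\mathscr C'$ is the subcode of $\mathscr C\in\mathcal A_n$ generated in order $\ell$ by $\mathcal V_1,\dots,\mathcal V_q$, then*
$$h(\mathscr C')\le\sum_j|\mathcal V_j|+O\big(q^{\ell+1}2^{n/3}\big).$$

*Proof.* For each $j\in[q]$, take a variable point $p^j=(x^j,s_j)\in[0,1]^n\times[0,1]$. For each $J\subseteq[q]$ with $1\le|J|\le\ell+1$, we form a system $\Sigma_J$ in $(x^j)_{j\in J}$ and its own auxiliary variables.

If $|J|\le\ell$, the system consists of Lemma 5.2 for an auxiliary vector $x$, together with
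$$0\le x_i\le x_i^j\quad(j\in J),\qquad x_i\ge\sum_{j\in J}x_i^j-|J|+1.$$
For Boolean $x^j$, it is solvable exactly when their meet lies in $\mathscr C$. If $|J|=\ell+1$, let $\Sigma_J$ be the inequality $1\le0$.

Write the inequalities of $\Sigma_J$ as $f\le0$. Let $\phi_J$ be the minimum of $\max(0,\max_ff)$ over the auxiliary variables. This minimum is attained, being the value of a linear program. It is a finite convex function of $(x^j)_{j\in J}$ on the whole space, so it is continuous.

Choose $\eta>0$ so that every nonzero value of a $\phi_J$ at a Boolean point is at least $2\eta$. Choose $L>0$ bounding all $\phi_J$ on the cubes, and put
$$\Phi_J=\phi_J-L\sum_{j\in J}(1-s_j).$$
Choose $0<\delta<\frac12$ so that each $\Phi_J$ changes by less than $\eta$ when every $p^j$ moves by at most $\delta$ within its cube, in the $1$-norm.

Define an open polyhedron $X$ by $p^j\in(0,1)^{n+1}$ for all $j$, and
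$$f<\eta+L\sum_{j\in J}(1-s_j)\qquad\text{for each inequality }f\le0\text{ of each }\Sigma_J.$$
This uses $O(q^{\ell+1}2^{n/3})$ half-spaces. A tuple $(p^j)$ in the open cubes extends to a point of $X$ exactly when $\Phi_J<\eta$ for all $J$.

For $\gamma\in\mathcal V_j$, the function $d_{j,\gamma}=\|p^j-(\mathbf1_\gamma,1)\|_1$ is affine on the cube. Extend it affinely, and call $(j,\gamma)$ *active* where $d_{j,\gamma}\le\delta$. Let $U_i$ be the intersection of the half-spaces $d_{j,\gamma}>\delta$ with $i\notin\gamma$. Since $\delta<\frac12$, the active pairs at a point of $X$ form a selection. The codeword of that point is the meet of this selection.

**Every active selection is admissible and has size at most $\ell$.** Otherwise some subfamily, indexed by $J$, makes $\Sigma_J$ unsolvable. At the corresponding vertices we have $\Phi_J\ge2\eta$. At our point we then have $\Phi_J>\eta$, a contradiction.

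**Every admissible selection $(\gamma_j)_{j\in J_0}$ of size at most $\ell$ occurs.** Put $p^j=(\mathbf1_{\gamma_j},1)$ for $j\in J_0$, and $p^j=0$ otherwise. Then $\Phi_J=0$ for $J\subseteq J_0$, and $\Phi_J\le L-L=0$ for the other $J$. Move each $p^j$ by at most $\delta$ into the open cube. The result extends to a point of $X$ with exactly the required active pairs.

Thus the $U_i$ realize $\mathscr C'$ in $X$, with the stated number of half-spaces. ∎

### 5.3. Lowering the rank

Following the planar construction in [C+], we place several realizations in disjoint caps of one convex body.

**Lemma 5.4.** *Let $d\ge2$, and let $\mathscr C_1,\dots,\mathscr C_s\in\mathcal A_n$. Suppose $\mathscr C_j$ is presented by a central arrangement of $N_j$ half-spaces in $\mathbb R^d$. Then*
$$h_{d+1}(\mathscr C_1\cup\dots\cup\mathscr C_s)\le\sum_jN_j+2s+2d.$$

*Proof.* Reduce each presentation, so that all its forms are positive at some vector. In suitable coordinates $(x,t)\in\mathbb R^{d-1}\times\mathbb R$, the forms are positive multiples of $t-\lambda(x)$ with $\lambda$ linear. Rescale $x$ so that all $|\lambda(x)|<\frac14$ whenever $\|x\|_\infty\le2s+1$.

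Put $t_j=t-2jx_1+j^2$, and replace the forms of the $j$-th arrangement by $t_j-\lambda(x-je_1)$. This is an affine copy of that arrangement, centered at $o_j=(je_1,j^2)$. Let $X_0$ be given by the $2(d-1)+2s$ linear inequalities
$$\|x\|_\infty<s+1,\qquad t_j>|x_1-j|-\tfrac14\quad(j\in[s]).$$
Each $o_j$ lies in $X_0$, since $t_i(o_j)=(i-j)^2$.

In $X_0$, a form of the $j$-th copy can be nonpositive only where $t_j<\frac14$, and hence only where $|x_1-j|<\frac12$. So at each point at most one copy has a nonpositive form. Near $o_j$, every sign vector of the $j$-th copy occurs while the other copies are positive.

Take each $\sigma_i$ to be the union of the corresponding sets from all copies, and add the inequalities of $X_0$ to $\sigma_0$. After homogenizing, this presents the union of the codes. ∎

In particular, $\{\gamma,[n]\}$ is presented by a single half-space, so every $\mathscr C\in\mathcal A_n$ has $h_3(\mathscr C)\le3|\mathscr C|+4$.

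*Proof of Theorem 3.* The lower bounds are Proposition 5.1.

For $k=4$, the families of Lemma 4.2 have size $2^{n/4+O(\log^2n)}$. By Proposition 5.3, there is an absolute constant $K_0\ge2$ such that, for every $n\geq1$, any subcode they generate in order $4$ has $h\le K_02^{n/3}$. For a random code, this subcode is the whole code with probability at least $1-(2/e)^n$. This proves the upper bound on $h$.

Now consider $h_r$. If $r-1<K_02^{1/3}$, the bound on $h_3$ suffices. Otherwise let $n'$ be the largest integer with $K_02^{n'/3}\le r-1$. Then $1\le n'<n$ and $2^{n'/3}=\Theta(r)$. For each of the $s=2^{n-n'}$ sets $\tau\subseteq[n]\setminus[n']$, put
$$\mathscr D_\tau=\{\delta\subseteq[n']\mid\delta\cup\tau\in\mathscr C\}\cup\{[n']\}.$$
These are independent random codes on $n'$ neurons. Let $\mathscr D'_\tau$ be the subcode generated as above, and let $\xi_\tau=|\mathscr D_\tau\setminus\mathscr D_\tau'|$.

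Lemma 4.2 gives $\mathbb E\xi_\tau\le(2/e)^{n'}\le1$. Since $\xi_\tau\le2^{n'}$, also $\mathbb E\xi_\tau^2\le(4/e)^{n'}$. By Chebyshev's inequality,
$$\Pr\Big[\sum_\tau\xi_\tau>s+s2^{n'/3}\Big]\le\frac{(4/e)^{n'}}{s\,2^{2n'/3}}\le0.93^n.$$
With probability tending to $1$, this event occurs for no $n'$.

Present $\mathscr D'_\tau$ with at most $K_02^{n'/3}\le r-1$ half-spaces, which we may take in $\mathbb R^{r-1}$. Set $\sigma_i=\varnothing$ for $i\in\tau$, and $\sigma_i=\sigma_1\cup\dots\cup\sigma_{n'}$ for the other $i>n'$. This presents
$$\{\delta\cup\tau\mid\delta\in\mathscr D'_\tau,\ \delta\ne[n']\}\cup\{[n]\}\subseteq\mathscr C.$$
Together these $s$ codes miss at most $s+\sum\xi_\tau$ codewords $\gamma$. Cover each of those by $\{\gamma,[n]\}$. Lemma 5.4 now gives
$$h_r(\mathscr C)=O(s2^{n'/3}+r)=O(2^n/r^2),$$
where the last step uses $r^3\le2^n$. ∎

### 5.4. The worst codes containing the all-ones word

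We use a theorem of Kleitman [K]: if no member of a family of subsets of $[n]$ is the union of two other members, then the family has at most $(1+o(1))\binom n{\lfloor n/2\rfloor}$ members.

*Proof of Theorem 4.* Since $m\le h$, it suffices to bound $m$ from below and $h$ from above.

For the lower bound, let $\mathscr C$ consist of $[n]$ and all sets of size $\lfloor n/2\rfloor$. Take any reduced presentation. For a codeword $\gamma\ne[n]$, take a gallery in $R(\varnothing,\sigma_0)$ from the all-positive covector to one with word $\gamma$. By (1), each $c(T_t)$ is $[n]$ or $\gamma$. At the first index with $c(T_t)=\gamma$, we have
$$\gamma=c(Z_t)=\{i\mid\sigma_i\cap Z_t^0=\varnothing\}.$$
Distinct words $\gamma$ thus give distinct flats covering $\varnothing$. Hence $|E|\ge\binom n{\lfloor n/2\rfloor}$.

For the upper bound, let $\mathscr C\in\mathcal A_n$ be arbitrary. Go through $\mathscr C\setminus\{[n]\}$ in order of decreasing size. Put a word into $\mathcal S$ unless it is the intersection of two words already there. No member of $\mathcal S$ is the intersection of two others, so Kleitman's theorem applies to the complements.

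For each remaining word other than $[n]$, fix two distinct members of $\mathcal S$ whose intersection it is. Color $\mathcal S$ at random with $n$ colors. For some coloring, at most $2^n/n$ of the fixed pairs are monochromatic. Let $\mathcal V_1,\dots,\mathcal V_n$ be its color classes, and add the intersections of the monochromatic pairs to $\mathcal V_1$.

These families generate all of $\mathscr C$ in order $2$. By Proposition 5.3,
$$h(\mathscr C)\le|\mathcal S|+\frac{2^n}n+O(n^32^{n/3})\le(1+o(1))\binom n{\lfloor n/2\rfloor}.\qquad∎$$

## 6. Open questions

### 6.1. Typical codes

Our proofs place $n/\log m(\mathscr C)$ within $O(\log\log n)$ of $\log n$.

**Question 6.1.** What is the second term of $n/\log m(\mathscr C)$ for a random code?

The spikes of Section 4 have rank about half their size.

**Question 6.2.** What is the analogue of the second part of Theorem 3 for arbitrary oriented matroids? Can the size in Theorem 1 be attained in rank polylogarithmic in $n$?

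### 6.2. Codes without the all-ones word

Theorem 2 uses the word $[n]$ only to ensure that every codeword comes from a tope.

**Question 6.3.** Does every code with no $(k+1)$-cube that lies below an $N$-element oriented matroid have at most $(2nN)^{O(k)}$ codewords?
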